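\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Conditional Rank-Rank Regression with an Unrestricted Copula:\\ Root-$n$ Inference and Exact Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional rank-rank regression (CRRR) measures intergenerational persistence within covariate groups. Wang, Feng and Wang proved asymptotic normality of a neural-network estimator of the CRRR slope. They assumed continuous outcomes and a correctly specified network of fixed size with a root-$n$ linear expansion. We construct a corrected estimator that needs none of these conditions. It is root-$n$ asymptotically normal whenever the conditional margins lie within $o(n^{-1/2})$ of a class whose metric entropy $H$ satisfies $\int_0^{n^{-1/4}}\sqrt{\min\{H(\eps),n\}}\,d\eps\to0$. The conditional copula must be non-degenerate, but it need not be smooth or consistently estimated. Outcomes may be continuous, discrete or mixed, and a bootstrap without retraining gives a confidence band over the tie parameter. No weaker condition on the entropy suffices. More generally, we determine the worst-case minimax risk up to constants, for every entropy function and every accuracy $b\ge n^{-1/2}$ of prior information on the joint conditional law.
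\end{abstract}

\section{Introduction}

How closely a child's economic position follows that of the parents is usually summarized by regressing one rank on the other \cite{chetty}. Once covariates are added as regressors, the slope ceases to be a rank correlation \cite{cw}. The conditional rank-rank regression (CRRR) of Chernozhukov et al.\ \cite{crrr} avoids this by ranking each outcome within its conditional distribution. For continuous outcomes its slope is the average conditional Spearman correlation, a measure also studied in the copula literature \cite{gov}.

Wang, Feng and Wang \cite{wfw} estimate the conditional ranks with deep conditional transformation models (DCTM) and cross-fitting. Their Theorems 2 and 3 give asymptotic normality and bootstrap validity. These results model the two conditional margins and leave the conditional copula free. They require, however, that the network be of fixed size, contain the truth, and admit a uniform root-$n$ linear expansion. Outcomes must be continuous, and every bootstrap draw retrains the network. Growing complexity, discrete outcomes and cheaper resampling are listed there as open directions.

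Two later lines of work are closest to ours. Escanciano and Gazzei \cite{eg} derive orthogonal moments, in the sense of \cite{dml}, for functionals of general conditional distributions, with continuous-outcome CRRR as an example. This removes the need for a root-$n$ first stage. In exchange, a representer that depends on the copula must be estimated well enough for an interaction remainder to vanish. The second line concerns linear functionals of a regression, where balancing weights \cite{hw,ws} can replace such an estimate. Gu, Yin, Cai and Fan \cite{gycf} obtain an error equal to $n^{-1/2}$ plus an approximation error plus a squared critical radius. Gu \cite{gu} replaces the approximation error by a product of two such errors; see also \cite{hs}. The lower bounds in \cite{gycf,gu} are indexed by error budgets at a single scale and are attained by sparse linear classes.

This paper determines how complex the margins may be when the copula is left free. The answer is the area
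\begin{equation}\label{eq:r}
r_n(H,b)=\int_0^1\Big(\min\big\{\sqrt{H(\eps)/n},\,b\big\}-\eps\Big)_+\,d\eps .
\end{equation}
Here $H$ bounds the metric entropy of the class of margins, and $b$ bounds the total variation error of a prior guess of the joint conditional law. The value $b=1$ means that no guess is available. Our contributions are the following.
\begin{enumerate}
\item Methodology. We learn a joint conditional law that may be far from the truth but still removes the first-order bias of the estimated ranks (Theorem~\ref{thm:bias}). It uses only training data, so the evaluation scores are conditionally independent.
\item Inference. We prove asymptotic normality and bootstrap validity when $r_n(H,1)=o(n^{-1/2})$, uniformly over the model and over the tie parameter (Theorems~\ref{thm:clt} and~\ref{thm:boot}). One procedure covers all margins that networks with $k$ weights approximate at a rate $k^{-\gamma}$ with $\gamma>1/2$ (Corollary~\ref{cor:dctm}).
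\item Optimality. For every function $H$, the worst-case minimax risk is of order $n^{-1/2}+r_n(H,b)$, with no logarithmic gap (Theorem~\ref{thm:minimax}). The lower bound perturbs all scales at once and so recovers the whole entropy integral. It follows that our condition for root-$n$ normality is necessary (Corollary~\ref{cor:iff}).
\end{enumerate}

Section 2 sets up the parameter and the complexity measure. Section 3 constructs the estimator, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

\section{Basic Concepts}

We use the following notation.
\begin{itemize}
\item $Z=(Y,W,X)\in\R\times\R\times\R^p$ collects the child's outcome, the parent's outcome and the covariates. We observe $n$ independent copies with law $P$.
\item $P_X$ is the law of $X$, and $Q_0(\cdot\mid x)$ is the law of $(Y,W)$ given $X=x$. Its margins are $F_{Y\mid X}$ and $F_{W\mid X}$. For any kernel $Q$, the joint law formed from $Q$ and $P_X$ is $QP_X$.
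\item $F^-$ is the left limit of a conditional CDF $F$, and $\mu f=\int f\,d\mu$. For vectors and matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. Positive constants $c,C$ may change from line to line.
\end{itemize}

\subsection{Conditional Rank-Rank Regression}

Define the vector, with coordinates numbered $0,\dots,4$,
\[
\xi(y,w,x)=\big(1,\ F_{Y\mid X}(y\mid x),\ F^-_{Y\mid X}(y\mid x),\ F_{W\mid X}(w\mid x),\ F^-_{W\mid X}(w\mid x)\big)^\top,
\qquad M=P(\xi\xi^\top).
\]
For $\omega\in[0,1]$ put $u_\omega=(0,\omega,1-\omega,0,0)^\top$ and $v_\omega=(0,0,0,\omega,1-\omega)^\top$. The conditional ranks of \cite{wfw} are $U_\omega=u_\omega^\top\xi(Z)$ and $V_\omega=v_\omega^\top\xi(Z)$, and the slope is
\[
\rho_C(\omega)=\Cov(U_\omega,V_\omega)/\Var(V_\omega).
\]
For continuous margins, $\omega$ plays no role and $\Var(V_\omega)=1/12$.

Fix a constant $\kappa\in(0,1/360]$. Whenever $\Var(V_\omega)\ge\kappa$, we have $\rho_C(\omega)=g_\omega(M)$, where
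\[
g_\omega(M)=\frac{u_\omega^\top\Sigma v_\omega}{\max\{v_\omega^\top\Sigma v_\omega,\kappa/2\}},
\qquad \Sigma_{jk}=M_{jk}-M_{0j}M_{0k}.
\]
Thus one $5\times5$ matrix determines the whole curve. Uniformly in $\omega$, the map $g_\omega$ is Lipschitz on bounded sets and has bounded second derivatives in a neighborhood of fixed size around any such $M$.

\subsection{Deep Conditional Transformation Models and Entropy}

For an outcome normalized to $[0,1]$, a DCTM \cite{dctm,wfw} has the form $F(r\mid x)=\Phi(\sum_j\beta_j(x)B_{j,J}(r))$. The $B_{j,J}$ are Bernstein polynomials and the $\beta_j$ are ordered network outputs. We set $F=0$ for $r<0$ and $F=1$ for $r\ge1$. The ordinal version outputs cumulative probabilities. Our theory uses only the size of such a class.

For a class $\cF$ of functions, let $D_\infty(\eps,\cF)$ be the largest number of members at mutual supremum distance greater than $\eps$. Let $D(\eps,\cF)$ be the same number for the $L_2(\nu)$ distance, maximized over finitely supported probability measures $\nu$. Then $D\le D_\infty$. If $k$ weights range over $[-A,A]$ and the map from weights to CDFs is $L$-Lipschitz in the supremum norms, then $\log D_\infty(\eps,\cF)\le k\log(1+2AL/\eps)$.

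An \emph{entropy profile} is a nonincreasing function $H:(0,\infty)\to[0,\infty]$ that vanishes on $[1,\infty)$. We write $r_n=r_n(H,1)$ and
\[
h_n(\eps)=\min\{\sqrt{H(\eps)/n},1\},\qquad
\delta_n=\sup\{\eps:h_n(\eps)\ge\eps\},\qquad
J_n=\int_0^{n^{-1/4}}\!\sqrt{\min\{H(\eps),n\}}\,d\eps,
\]
with $\sup\emptyset=0$. Truncated entropy integrals are familiar as upper bounds for minimum contrast estimators \cite{bm}.

\section{Methodology and Model Construction}

\subsection{A Corrected Score}

Let $\wh\xi$ be $\xi$ with the margins replaced by pilot conditional CDFs, for instance fitted DCTMs. Put $\Delta=\xi-\wh\xi$ and
$\iota=(1,\I\{Y\le y\},\I\{Y<y\},\I\{W\le w\},\I\{W<w\})^\top$. For a kernel $Q$ define
\begin{equation}\label{eq:score}
S(Z;\wh\xi,Q)=\wh\xi(Z)\wh\xi(Z)^\top+\int\big\{(\iota-\wh\xi)\wh\xi^\top+\wh\xi(\iota-\wh\xi)^\top\big\}\,Q(dy,dw\mid X),
\end{equation}
where $\wh\xi$ is evaluated at $(y,w,X)$ inside the integral. This is the correction of \cite{eg}, written through a joint kernel and applied also to the left limits. Its entries are bounded by $3$. Since $\E[\iota\mid X]=\xi(y,w,X)$, expanding $\xi\xi^\top$ gives
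\begin{equation}\label{eq:identity}
PS(\cdot\,;\wh\xi,Q)-M=(QP_X-P)\big(\Delta\wh\xi^\top+\wh\xi\Delta^\top\big)-P(\Delta\Delta^\top).
\end{equation}
So $Q$ need not be close to $Q_0$. It only has to integrate the functions $\Delta_j\wh\xi_k$ almost correctly.

\subsection{Learning a Balanced Kernel}

Let $\cF$ be a countable class of conditional CDFs; for networks, take rational weights. Write $\xi^F$ for $\xi$ with both margins replaced by $F$. The candidate pilot errors are
\[
\cD=\{\xi^F_j-\wh\xi_j:F\in\cF,\ 1\le j\le4\}\cup\{0\}.
\]
For laws on $\R^2$ let $d(q,q')=\sup_A|q(A)-q'(A)|$. The supremum runs either over all Borel sets ($d=d_{\rm TV}$) or over products of two intervals ($d=d_\square$).

\medskip
\noindent\textbf{Algorithm 1 (Balanced kernel).} The inputs are three disjoint samples of size $m\ge2$ and a tolerance $\lambda\ge0$.
\begin{enumerate}
\item From the first sample, compute $\wh\xi$ and a working kernel $\wt Q$. The latter may be arbitrary, even fixed in advance.
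\item With $\PP_m$ the empirical law of the second sample, define the imbalance of a probability measure $\mu$ by
\[
\Lambda(\mu)=\sup_{f\in\cD}\max_{0\le k\le4}\big\{|(\mu-\PP_m)(f\wh\xi_k)|-\PP_mf^2\big\}.
\]
\item To any list $x_1,\dots,x_t$ assign laws $q_1,\dots,q_t$ on $\R^2$ that minimize, to within $m^{-2}$,
\begin{equation}\label{eq:program}
\big(\Lambda(\mu)-\lambda\big)_++\frac1{mt}\sum_{i=1}^td^2\big(q_i,\wt Q(\cdot\mid x_i)\big),
\qquad \mu=\frac1t\sum_{i=1}^tq_i\otimes\delta_{x_i}.
\end{equation}
Sort the list lexicographically first, and afterwards average the laws assigned to equal points.
\item Let $X_1,\dots,X_m$ be the covariates of the third sample. Let $Q_t(\cdot\mid x)$ be the law assigned to $x$ in the list $X_1,\dots,X_{t-1},x$. Return the average $\wh Q$ of $Q_t$ over $m/2<t\le m$.
\end{enumerate}

Averaging in Step 3 leaves $\mu$ unchanged and does not increase the convex penalty. The assigned law then depends only on the point and the unordered list. The criterion is bounded and Borel on a product of Polish spaces, so approximate minimizers can be chosen universally measurably \cite[Proposition 7.50]{bs}. We make such choices throughout.

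The quadratic offset in $\Lambda$ is taken from \cite{gycf}. Balancing against a separate sample follows \cite{ws,gu}, and staying close to an initial fit follows \cite{gu}. The unknowns in those papers are scalar weights on the evaluation sample, whereas ours are probability laws. Step 4 turns them into a function of $x$ by the averaging device that Aden-Ali et al.\ \cite{acsz} developed for leave-one-out prediction. This step yields a normal limit even if $\wh Q$ does not converge.

\subsection{Cross-Fitting and Bootstrap Inference}

\noindent\textbf{Algorithm 2 (Estimate and confidence band).}
\begin{enumerate}
\item Split the data into a fixed number $K\ge2$ of folds $\cI_1,\dots,\cI_K$ whose sizes differ by at most one. For each fold run Algorithm 1 on its complement, with $m=\lfloor\min_k|\cI_k^c|/3\rfloor$. For $i$ in that fold set $S_i=S(Z_i;\wh\xi,\wh Q)$.
\item Take $\cI=\cI_1$ (\emph{hold-out}) or $\cI=\{1,\dots,n\}$ (\emph{cross-fitted}), and let $N=|\cI|$. Set $\wh M=N^{-1}\sum_{\cI}S_i$ and $\wh\rho_C(\omega)=g_\omega(\wh M)$. Let $\wh\sigma^2(\omega)$ be the sample variance of $\langle\nabla g_\omega(\wh M),S_i\rangle$ over $\cI$.
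\item Draw weights $w_i$ and set $\wh M^*=\sum_\cI w_iS_i/\sum_\cI w_i$. For a fixed nonempty $\Omega\subseteq[0,1]$, let $\wh c$ be the $(1-\alpha)$ quantile of $\sup_{\omega\in\Omega}|g_\omega(\wh M^*)-g_\omega(\wh M)|$ given the data. Report the band $\wh\rho_C(\omega)\pm\wh c$.
\end{enumerate}

\section{Asymptotic Theory}

The law $P$, the dimension $p$, the class $\cF$ and the quantities $H,a,\lambda$ may all depend on $n$. Limits hold along every sequence satisfying the assumptions, and are in this sense uniform over the model.

\begin{assumption}[Margins]\label{as:class}
The class $\cF$ is countable and $\log D(\cdot,\cF)\le H$ for an entropy profile $H$. Each of $F_{Y\mid X}$ and $F_{W\mid X}$ is within supremum distance $a\le1$ of a member of $\cF$.
\end{assumption}

\begin{assumption}[Rates]\label{as:rate}
$J_n\to0$, $a+\lambda=o(n^{-1/2})$, and the pilot error $\cE=P|\wh\xi-\xi|^2$ is $o_p(n^{-1/2})$.
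\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
$\E[\{U_\omega V_\omega-f_1(Y,X)-f_2(W,X)\}^2]\ge\kappa$ for all $\omega$ and all bounded measurable $f_1,f_2$.
\end{assumption}

\begin{remark}
Lemma~\ref{lem:pilot} supplies a pilot for which the last part of Assumption~\ref{as:rate} follows from the other parts. Assumption~\ref{as:nondeg} excludes degenerate limits, such as those under perfect dependence. Taking $f_1=U_\omega\E V_\omega$ and $f_2=0$ shows that it implies $\Var(V_\omega)\ge\kappa$. If $Q_0$ dominates $c$ times the product of its margins, its left side is at least $c\,\E[\Var(U_\omega\mid X)\Var(V_\omega\mid X)]$, which is $c/144$ for continuous outcomes.
\end{remark}

\subsection{Bias of the Corrected Score}

\begin{lemma}[Properties of $r_n$]\label{lem:r}
For every entropy profile:
(i) $r_n=\max_{t\ge0}\{\int_0^th_n-t^2/2\}$ and $\delta_n^2\le2r_n$;
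(ii) $mr_m\le nr_n$ for $m\le n$;
(iii) $\frac12\min\{J_n,J_n^2\}\le\sqrt n\,r_n\le\max\{J_n,J_n^2\}$.
\end{lemma}

Call a random variable $\Xi\ge0$ \emph{$m$-controlled} if $\E e^{cm\Xi}\le e^{C(1+mr_m)}$ for some constants $c,C$. By H\"older's inequality, a sum of a fixed number of such variables is $m$-controlled. Jensen's inequality and $x_+\le e^x$ give, for a large enough constant $C_0$ and $m\ge2$,
\begin{equation}\label{eq:control}
\E\,\Xi\le C(r_m+1/m),\qquad \E(\Xi-\lambda)_+\le m^{-2}\quad\text{if }\lambda\ge\lambda_m:=C_0\Big(r_m+\frac{\log m}m\Big).
\end{equation}
The next lemma is a version of the offset Rademacher bounds of \cite{lrs}.

\begin{lemma}[Offset bounds]\label{lem:offset}
Let $\mathcal G\ni0$ be a countable class of functions bounded by $1$, with $\log D(\eps,\mathcal G)\le2H(\eps/4)+3$. Let $0<c_1\le1$. The following are $m$-controlled, with constants depending only on $c_1$.
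\begin{enumerate}
\item[(a)] $\sup_{f\in\mathcal G}m^{-1}\sum_{i=1}^m\{\sigma_if(z_i)-c_1f(z_i)^2\}$, for fixed $z_i$ and independent centered $\sigma_i\in[-1,1]$.
\item[(b)] $\sup_{f\in\mathcal G}\{|(\PP_m-P)(f\phi)|-c_1Pf^2\}$ for a fixed function $|\phi|\le1$, and the same supremum with $f^2$ in place of $f\phi$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A pilot for arbitrary outcomes]\label{lem:pilot}
Under Assumption~\ref{as:class}, there are estimators of the margins, with values in $\cF$ and based on $m\ge2$ observations, such that $\E\,\cE\le C(r_m+a^2+1/m)$. They use neither $H$ nor $a$.
\end{lemma}

Let $B=PS(\cdot\,;\wh\xi,\wh Q)-M$ be the bias given the training data. Put $\eta^2=\int d^2(\wt Q,Q_0)\,dP_X$, and let $\E_1$ denote expectation given the first sample of Algorithm 1.

\begin{theorem}[Finite-sample bias]\label{thm:bias}
Under Assumption~\ref{as:class}, the following hold with absolute constants $C$ and $C_0$.
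\begin{enumerate}
\item[(i)] For every $\wt Q$ and every $\lambda\ge0$,
\[
\E_1|B|\le C\big(r_m+\cE+m^{-1/2}\cE^{1/3}+m^{-1}+\lambda+a\big).
\]
\item[(ii)] If $\lambda\ge\lambda_m$, then $\E_1\int d^2(\wh Q,Q_0)\,dP_X\le4\eta^2+4/m$. If also $d=d_{\rm TV}$, the term $a$ in (i) can be replaced by $a^2+a\eta$.
\end{enumerate}
\end{theorem}

\subsection{Normality and Bootstrap Validity}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Suppose that Assumptions~\ref{as:class}--\ref{as:nondeg} hold. Consider either
\begin{enumerate}
\item[(i)] the hold-out estimator with any $\wt Q$, and $S^\circ=S(\cdot\,;\wh\xi,\wh Q)$; or
\item[(ii)] the cross-fitted estimator with $\lambda\ge\lambda_m$ and $\eta=o_p(1)$, and $S^\circ=S(\cdot\,;\xi,Q_0)$.
\end{enumerate}
Put $\psi_\omega=\langle\nabla g_\omega(M),S^\circ-PS^\circ\rangle$. Then
\[
\sup_{\omega\in[0,1]}\Big|\sqrt N\{\wh\rho_C(\omega)-\rho_C(\omega)\}-\frac1{\sqrt N}\sum_{i\in\cI}\psi_\omega(Z_i)\Big|\xrightarrow{p}0,
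\]
and $\sqrt N\{\wh\rho_C(\omega)-\rho_C(\omega)\}/\wh\sigma(\omega)\Rightarrow N(0,1)$ for every $\omega$.
\end{theorem}

\begin{remark}
Case (ii) imposes no rate on $\wt Q$. Suppose that $P$ is fixed and that any atoms of the conditional margins lie in one countable set $\mathcal A$. This covers continuous, ordinal and zero-inflated outcomes. Nearest-neighbor regression is $L_1$-consistent for every distribution with a bounded response \cite{stone}. Apply it to the countably many rectangles with endpoints in $\mathbb Q\cup\mathcal A\cup\{\pm\infty\}$. For each $x$, finitely many of these bracket all rectangles to any accuracy under $Q_0(\cdot\mid x)$. Hence the nearest-neighbor kernel has $\eta=o_p(1)$ for $d=d_\square$, whatever the copula.
\end{remark}

We use the same bootstrap weights as \cite{wfw}.

\begin{assumption}[Weights]\label{as:w}
The $w_i$ are nonnegative, exchangeable and independent of the data. Their moments of some order greater than $2$ are bounded, their mean satisfies $\bar w\xrightarrow{p}1$, and $N^{-1}\sum_i(w_i-\bar w)^2\xrightarrow{p}1$.
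\end{assumption}

\begin{lemma}[Exchangeable CLT; {\cite[Lemma 3.6.15]{vw}}]\label{lem:exch}
Under Assumption~\ref{as:w}, if $c_{Ni}$ are uniformly bounded numbers whose sample variance tends to $\sigma^2$, then $N^{-1/2}\sum_i(w_i-\bar w)c_{Ni}\Rightarrow N(0,\sigma^2)$.
\end{lemma}

\begin{theorem}[Bootstrap without retraining]\label{thm:boot}
In either case of Theorem~\ref{thm:clt}, under Assumption~\ref{as:w} and for $0<\alpha<1$,
\[
\Pr\big\{|\wh\rho_C(\omega)-\rho_C(\omega)|\le\wh c\ \text{ for all }\omega\in\Omega\big\}\to1-\alpha .
\]
\end{theorem}

A fixed Lipschitz architecture with bounded weights has $r_n=O(\log n/n)$, far inside Assumption~\ref{as:rate}. For growing networks, let $\cN_k$ be a countable class of DCTMs with at most $k$ weights such that, for some $\ell\ge1$,
\begin{equation}\label{eq:net}
\log D_\infty(\eps,\cN_k)\le Ck\log^{\ell}(2k/\eps),\qquad 0<\eps<1 .
\end{equation}
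Write $\operatorname{dist}$ for supremum distance. We use large networks that stay close to smaller ones:
\[
\cF_n=\big\{F\in\cN_n:\ \operatorname{dist}(F,\cN_k)\le k^{-1/2}(\log n)^{-2-\ell/2}\text{ for all }n^{1/3}\le k\le n\big\}.
\]

\begin{corollary}[Networks of growing size]\label{cor:dctm}
Suppose that \eqref{eq:net} and Assumptions~\ref{as:nondeg}--\ref{as:w} hold. Suppose also that $\operatorname{dist}(F_{R\mid X},\cN_k)\le Ak^{-\gamma}$ for $R\in\{Y,W\}$ and all $k$, with fixed $A>0$ and $\gamma>1/2$. Use $\cF_n$, the pilot of Lemma~\ref{lem:pilot} and $\lambda=(n\log n)^{-1/2}$. Then the conclusions of Theorems~\ref{thm:clt} and~\ref{thm:boot} hold for the hold-out estimator, and for the cross-fitted estimator if $\eta=o_p(1)$.
\end{corollary}

The procedure uses neither $A$ nor $\gamma$. With a single class $\cN_k$, the bounds $k^{-\gamma}$ and $k/n$ would both have to be $o(n^{-1/2})$, which requires $\gamma>1$. The same barrier appears in the network example of \cite{gycf}. If the margins have the DCTM form with $s$-H\"older functions on $[0,1]^p$ in place of the networks, ReLU approximation \cite[Theorem 5]{sh} gives every $\gamma<s/p$. Then $s>p/2$ suffices.

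\subsection{Minimax Optimality}

To describe prior information we use a neighborhood of a given kernel, in the spirit of \cite{bkw}. Let $\mathcal P(\cF,\wt Q,b)$ consist of the laws with both margins in $\cF$, with $\sup_xd_{\rm TV}(Q_0(\cdot\mid x),\wt Q(\cdot\mid x))\le b$, and with $\min_\omega\Var(V_\omega)\ge\kappa$. Define
\[
\mathcal R_n(\cF,\wt Q,b)=\inf_{\wh\rho}\ \sup_{P\in\mathcal P(\cF,\wt Q,b)}\E\sup_\omega|\wh\rho(\omega)-\rho_C(\omega)| .
\]

\begin{theorem}[Exact minimax rate]\label{thm:minimax}
Let $H$ be any entropy profile, $n\ge1$ and $n^{-1/2}\le b\le1$. Below, $C$ depends only on $\kappa$ and $c$ is absolute.
\begin{enumerate}
\item[(i)] For every $\wt Q$ and every $\cF$ with $\log D_\infty(\cdot,\cF)\le H$,
\[
\mathcal R_n(\cF,\wt Q,b)\le C\{n^{-1/2}+r_n(H,b)\}.
\]
For $b=1$ it is enough that $\cF$ be countable with $\log D(\cdot,\cF)\le H$.
\item[(ii)] There is a countable class $\cF_H$, depending only on $H$, with $\log D_\infty(\cdot,\cF_H)\le H$ and
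\[
\mathcal R_n(\cF_H,\mathrm{Unif}[0,1]^2,b)\ge c\{n^{-1/2}+r_n(H,b)\}.
\]
This holds even if $X$ and $W\mid X$ are known to be uniform on $[0,1]$ and the joint density lies in $[1/2,3/2]$.
\item[(iii)] Suppose that the margins lie in $\cF_H$ and that the copula density is known to be $1+\vartheta(2u-1)(2v-1)$, with an unknown $\vartheta$ that does not depend on $x$. The minimax risk is still at least $c(n^{-1/2}+\delta_n^2)$.
\end{enumerate}
\end{theorem}

For $H(\eps)=\eps^{-q}$ on $(0,1)$ and $b=1$, the rate is
\[
n^{-1/2}\quad(q<2),\qquad n^{-1/2}\log n\quad(q=2),\qquad n^{-1/q}\quad(q>2).
\]
For $q>2$ and $b\ge\delta_n=n^{-1/(2+q)}$ it is $n^{-1/q}b^{1-2/q}$. This is of smaller order than the product $b\delta_n$ of the two nuisance rates whenever $b/\delta_n\to\infty$. By (ii), knowing one margin does not compensate for the complexity of the other. By (iii), even a one-parameter copula does not restore the root-$n$ rate when $q>2$.

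\begin{corollary}[The entropy condition is necessary and sufficient]\label{cor:iff}
Fix $\omega$ and a sequence of entropy profiles $H_n$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\int_0^{n^{-1/4}}\sqrt{\min\{H_n(\eps),n\}}\,d\eps\to0$.
\item[(b)] For all countable classes $\cF_n$ with $\log D(\cdot,\cF_n)\le H_n$, there are estimators $\wh\rho$ and standard errors $0<\wh s\le Cn^{-1/2}$ with the following property: $\{\wh\rho-\rho_C(\omega)\}/\wh s\Rightarrow N(0,1)$ along every sequence of laws that have margins in $\cF_n$ and satisfy Assumption~\ref{as:nondeg}.
\end{enumerate}
\end{corollary}

\section{Conclusion}

Root-$n$ inference for the CRRR slope does not require a fixed network, continuous outcomes or a model for the copula. In the worst case, the attainable accuracy is set by the entropy of the margins through \eqref{eq:r}.

Three limits should be kept in mind. The results concern the corrected estimator, and do not assert that the plug-in estimator of \cite{wfw} remains valid for growing networks. The lower bounds use a least favorable class of the given entropy, and a particular class may be easier. Finally, the results are statistical. Program \eqref{eq:program} is convex, but evaluating $\Lambda$ requires optimization over $\cF$, and Step 4 solves many such programs. We do not provide an efficient implementation.

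\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:r}]
The function $h_n(\eps)-\eps$ is decreasing and changes sign at $\delta_n$, and $h_n\ge\delta_n$ on $(0,\delta_n)$. This gives (i).

The function $\Psi_n(t)=\int_0^th_n$ is concave and vanishes at $0$. With $A=\sqrt{n/m}$,
\[
\Psi_m(t)\le A\Psi_n(t)\le A^2\Psi_n(t/A)\le A^2r_n+t^2/2,
\]
which gives (ii).

For (iii), put $t_0=n^{-1/4}$, so that $\Psi_n(t_0)=J_nt_0^2$. Concavity and monotonicity give $J_nt_0\min\{t,t_0\}\le\Psi_n(t)\le J_nt_0\max\{t,t_0\}$. Insert this in (i), taking $t=t_0\min\{J_n,1\}$ for the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
On $\R^m$ write $(\sigma,v)=m^{-1}\sum_i\sigma_iv_i$ and $\|v\|^2=(v,v)$. Let $T\ni0$ have $\eps$-packing number at most $e^{2H(\eps)+3}$ for every $\eps$. We first show that
\begin{equation}\label{eq:vec}
\sup_{v\in T}\{(\sigma,v)-c_2\|v\|^2\}\quad\text{is $m$-controlled for each fixed }c_2>0 .
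\end{equation}
Put $\delta=2\max\{\delta_m,m^{-1/2}\}$. Then $H(\delta)\le m\delta^2$, and Lemma~\ref{lem:r}(i) gives $\delta^2+\int_0^\delta h_m\le C(r_m+1/m)$. Let $\eps_j=2^{-j}\delta$, and let $j_*\le\infty$ be the number of $j\ge1$ with $H(\eps_j)\le m$. For $j\le j_*$, let $\pi_jv$ be a point nearest to $v$ in a maximal $\eps_j$-separated subset of $T$.

Hoeffding's inequality states that $\Pr\{(\sigma,v)>\|v\|\sqrt{2x/m}\}\le e^{-x}$. There are at most $e^{4H(\eps_j)+6}$ links $\pi_jv-\pi_{j-1}v$, each of norm at most $3\eps_j$. Hence, with probability at least $1-2e^{-x}$, for all $v$ and $1\le j\le j_*$,
\begin{align*}
(\sigma,\pi_jv-\pi_{j-1}v)&\le3\eps_j\sqrt{2\{4H(\eps_j)+6+j+x\}/m},\\
(\sigma,\pi_0v)&\le\frac{c_2}2\|\pi_0v\|^2+\frac{2m\delta^2+3+x}{c_2m}.
\end{align*}
The first bounds sum to at most $C\{\int_0^\delta h_m+\delta\sqrt{(1+x)/m}\}$. If $j_*=\infty$, the links sum to $v-\pi_0v$. Otherwise the remainder satisfies $(\sigma,v-\pi_{j_*}v)\le\eps_{j_*}\le2\int_0^\delta h_m$, because $h_m=1$ on $(0,\eps_{j_*+1}]$. Also $\|\pi_0v\|^2\le2\|v\|^2+2\delta^2$. So the supremum in \eqref{eq:vec} exceeds $C\{r_m+(1+x)/m\}$ with probability at most $2e^{-x}$. Integrating this tail proves \eqref{eq:vec}.

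Part (a) follows by taking $T=\{(f(z_i)/4)_i:f\in\mathcal G\}$.

For (b), treat each sign separately. Let $\chi_f$ be $\pm f\phi$ or $\pm f^2$, and put $\wt\chi_f=\chi_f+c_1f^2/2$. Then
\[
(\PP_m-P)\chi_f-c_1Pf^2=(\PP_m-P)\wt\chi_f-\tfrac{c_1}2(\PP_m+P)f^2 .
\]
By Jensen's inequality, replacing $P$ on the right by an independent empirical law can only increase the exponential moments of the supremum. Randomly exchanging paired observations leaves the quadratic term unchanged and inserts independent signs $\sigma_i$. The result is at most the sum of two variables distributed as
\[
\sup_f\ m^{-1}\sum_i\{\sigma_i\wt\chi_f(Z_i)-c_1f(Z_i)^2/2\}.
\]
We have $|\wt\chi_f-\wt\chi_{f'}|\le3|f-f'|$ and $|\wt\chi_f|\le3|f|$. So \eqref{eq:vec} applies, conditionally on the $Z_i$, to $T=\{(\wt\chi_f(Z_i)/12)_i\}$.
\end{proof}

We record which classes satisfy the entropy hypothesis of Lemma~\ref{lem:offset}. If finitely many left limits $F^-$ are more than $\eps$ apart in $L_2(\nu)$, then so are the functions $F$ after the outcome coordinates in the support of $\nu$ are moved slightly to the left. Thus the left limits also have entropy at most $H$, and $D(\eps,\cD)\le5e^{H(\eps)}$. The class $\{F-F'\}$ is covered by $e^{2H(\eps/4)}$ balls of radius $\eps/2$, so its $\eps$-packing number is at most $e^{2H(\eps/4)}$. The same holds for $\{F^--F'^-\}$. Hence the lemma applies to these two classes and, given $\wh\xi$, to $\cD$.

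\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
By Lemma~\ref{lem:r}(ii) we may assume that $2m$ observations are available. We treat $Y$. Let $\PP$ be the empirical law of the first half, and $\PP'$ that of the second half $(Y_i,X_i)_{i\le m}$. For $F,F'\in\cF$ put $G=G_{F,F'}=(F-F')^2+(F^--F'^-)^2$.

Using only $\PP$ and $X_1,\dots,X_m$, choose thresholds $y_1,\dots,y_m$ that minimize to within $1/m$
\[
\Xi_1=\sup_{F,F'}(\PP G-3\nu G),\qquad\nu=m^{-1}\sum_i\delta_{(y_i,X_i)}.
\]
The infimum is at most the value at $y_i=Y_i$, and
\[
\PP G-3\PP'G=\{(\PP-P)G-\tfrac12PG\}+3\{(P-\PP')G-\tfrac12PG\}.
\]
Lemma~\ref{lem:offset}(b) therefore gives $\E\,\Xi_1\le C(r_m+1/m)$. It gives the same bound for $\Xi_2=\sup_{F,F'}(PG-2\PP G)$. For all pairs $F,F'$,
\begin{equation}\label{eq:transfer}
PG\le6\nu G+2\Xi_1+\Xi_2 .
\end{equation}

Let $\wh F\in\cF$ minimize to within $1/m$
\[
m^{-1}\sum_i\big[\{\I(Y_i\le y_i)-F(y_i\mid X_i)\}^2+\{\I(Y_i<y_i)-F^-(y_i\mid X_i)\}^2\big].
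\]
Let $F^\circ\in\cF$ be within $a$ of $F_{Y\mid X}$. Let $v_1,v_2\in\R^m$ be the values of $\wh F-F^\circ$ and of its left limit at the points $(y_i,X_i)$. Let $\sigma_1,\sigma_2$ be the two vectors of indicators minus their conditional means. Given $\PP$ and the $X_i$, each $\sigma_j$ has independent centered coordinates in $[-1,1]$. Comparison with $F^\circ$ gives
$\sum_j\|v_j\|^2\le\sum_j\{2(\sigma_j,v_j)+2a\|v_j\|\}+1/m$. Hence
\[
\tfrac12\nu G_{\wh F,F^\circ}\le\sum_{j=1}^2\{2(\sigma_j,v_j)-\tfrac14\|v_j\|^2\}+8a^2+1/m .
\]
Apply Lemma~\ref{lem:offset}(a), then \eqref{eq:transfer}, then the triangle inequality to pass from $F^\circ$ to $F_{Y\mid X}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We condition on the first sample throughout.

\emph{Step 1: uniform error in the outcome.} Put $\Delta_\infty(x)=\sup_{y,w}\max_j|\Delta_j(y,w,x)|$. We claim that
\begin{equation}\label{eq:cube}
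P_X\Delta_\infty^3\le3\cE .
\end{equation}
Let $F,G$ be CDFs, $T$ uniform on $(0,1)$, and $R=F^{-1}(T)$, so that $F^-(R)\le T\le F(R)$. Fix $r$. If $F(r)<T<G(r)$, then $R>r$ and $G^-(R)-F^-(R)\ge G(r)-T$. If $G(r)<T<F(r)$, then $R\le r$ and $F(R)-G(R)\ge T-G(r)$. Squaring and integrating over $T$ gives
\[
|G(r)-F(r)|^3\le3\int\{(G-F)^2+(G^--F^-)^2\}\,dF .
\]
Since $\sup|G^--F^-|\le\sup|G-F|$, applying this to both margins at each $x$ proves \eqref{eq:cube}.

\emph{Step 2: the true kernel has small imbalance.} Fix $m/2<t\le m$. Let $\PP'_t$ be the empirical law of the first $t$ complete observations of the third sample. With suprema over $f\in\cD$ and $0\le k\le4$,
\begin{align*}
\Lambda(\PP'_t)\le{}&\sup\{|(\PP'_t-P)(f\wh\xi_k)|-\tfrac14Pf^2\}+\sup\{|(\PP_m-P)(f\wh\xi_k)|-\tfrac14Pf^2\}\\
&+\sup\{|(\PP_m-P)f^2|-\tfrac12Pf^2\}.
\end{align*}
This is $m$-controlled by Lemmas~\ref{lem:offset}(b) and~\ref{lem:r}(ii).

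Let $q_1,\dots,q_t$ and $\mu_t$ be the output of \eqref{eq:program} for $X_1,\dots,X_t$. The competitor $q_i=Q_0(\cdot\mid X_i)$ produces the measure $\E[\PP'_t\mid X_1,\dots,X_t]$. Since $\Lambda$ is convex, Jensen's inequality gives
\[
\E_1(\Lambda(\mu_t)-\lambda)_++\frac1{mt}\E_1\sum_id^2(q_i,\wt Q(\cdot\mid X_i))
\le\E_1(\Lambda(\PP'_t)-\lambda)_++\frac{\eta^2}m+\frac1{m^2}.
\]
By \eqref{eq:control} and $\eta\le1$,
\begin{equation}\label{eq:imb}
\E_1\Lambda(\mu_t)\le\lambda+C(r_m+1/m).
\end{equation}
If $\lambda\ge\lambda_m$, the same comparison gives $\E_1t^{-1}\sum_id^2(q_i,\wt Q(\cdot\mid X_i))\le\eta^2+2/m$. By exchangeability, the left side equals the expectation of the term $i=t$, which is $\E_1\int d^2(Q_t,\wt Q)\,dP_X$. The triangle inequality and convexity of $d^2$ now prove the first claim of (ii).

\emph{Step 3: from balance on a list to population bias.} Fix $1\le j\le4$ and $0\le k\le4$. Write $\Delta_j=f+\varrho$ with $f\in\cD$ and $|\varrho|\le a$. Put $\phi=f\wh\xi_k$. This function does not depend on the second or third sample, and $|\phi|\le\Delta_\infty+a$. By \eqref{eq:cube}, this envelope has $L_2(P_X)$ norm at most $s=(3\cE)^{1/3}+a$.

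Condition also on the second sample, and define
\[
T_t=\int\phi(y,w,X_t)\,Q_t(dy,dw\mid X_t).
\]
Its second moment is at most $s^2$. We compute two conditional means. First,
\[
\E[T_t\mid X_1,\dots,X_{t-1}]=(Q_tP_X)\phi,
\]
so the variables $T_t-(Q_tP_X)\phi$ are orthogonal. Second, let $\mathcal S_t$ be generated by the unordered list $X_1,\dots,X_t$ and by $X_{t+1},\dots,X_m$. Given $\mathcal S_t$, the point $X_t$ is uniform on that list, so $\E[T_t\mid\mathcal S_t]=\mu_t\phi$. The $\sigma$-fields $\mathcal S_t$ decrease, and $T_t-\mu_t\phi$ is $\mathcal S_{t-1}$-measurable. Hence these variables are orthogonal too.

Let $\bar\mu$ be the average of the $\mu_t$. Subtracting the two averaged sums gives
$\E_1|(\wh QP_X-\bar\mu)\phi|\le2s\sqrt{2/m}$. Moreover
\[
|(\mu_t-\PP_m)\phi|\le\Lambda(\mu_t)+\PP_mf^2,\qquad
\E_1\PP_mf^2\le2\cE+2a^2,\qquad
\E_1|(\PP_m-P)\phi|\le s/\sqrt m .
\]
With \eqref{eq:imb} and $a/\sqrt m\le a^2+1/m$, we obtain
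\[
\E_1|(\wh QP_X-P)\phi|\le C\big(r_m+\cE+m^{-1/2}\cE^{1/3}+m^{-1}+\lambda+a^2\big).
\]
Finally, $|(\wh QP_X-P)(\varrho\wh\xi_k)|\le2a\int d_{\rm TV}(\wh Q,Q_0)\,dP_X$. This is always at most $2a$. Under the conditions of (ii) with $d=d_{\rm TV}$, its expectation is at most $4a(\eta+m^{-1/2})$. Inserting these bounds and $|P(\Delta\Delta^\top)|\le\cE$ in \eqref{eq:identity} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Since $m\asymp n$, Lemma~\ref{lem:r} gives $r_m=o(n^{-1/2})$. Theorem~\ref{thm:bias}(i) and the conditional Markov inequality give $\sqrt n|B|=o_p(1)$ for every fold. In case (i) this proves
\begin{equation}\label{eq:lin}
\sqrt N(\wh M-M)=N^{-1/2}\sum_{i\in\cI}\{S^\circ(Z_i)-PS^\circ\}+o_p(1).
\end{equation}

For case (ii), note that each entry of $\iota\wh\xi^\top$ or $\wh\xi\wh\xi^\top$ is a product of two monotone $[0,1]$-valued functions, each of $y$ or of $w$ alone. Writing each factor $f$ as $\int_0^1\I\{f>t\}\,dt$ shows that the entry is a mixture of indicators of rectangles. Therefore
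\[
|S(z;\wh\xi,\wh Q)-S(z;\xi,Q_0)|\le C\big\{\Delta_\infty(x)+d_\square(\wh Q(\cdot\mid x),Q_0(\cdot\mid x))\big\}.
\]
The right side has $L_2(P)$ norm $o_p(1)$, by \eqref{eq:cube} and Theorem~\ref{thm:bias}(ii). The difference of scores has mean $B$ given the training data. Chebyshev's inequality within each fold thus proves \eqref{eq:lin}.

Let $\Gamma$ be the covariance of $S^\circ$ under $P$, and $\wh\Gamma$ the sample covariance of the $S_i$. Boundedness and Chebyshev's inequality, with the last display in case (ii), give $\wh\Gamma-\Gamma=o_p(1)$. A Taylor expansion of $g_\omega$ in \eqref{eq:lin} proves the uniform expansion. We also obtain $\wh\sigma^2(\omega)-P\psi_\omega^2=o_p(1)$.

It remains to bound the variance from below. Each entry of the integral in \eqref{eq:score} is a function of $(Y,X)$ plus a function of $(W,X)$. Differentiating $g_\omega$ therefore shows, in case (i), that
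\[
\psi_\omega(Z)=\frac{\{u_\omega^\top\wh\xi(Z)\}\{v_\omega^\top\wh\xi(Z)\}-f_1(Y,X)-f_2(W,X)}{\Var(V_\omega)}
\]
for some bounded $f_1,f_2$. In case (ii) the same holds with $\xi$ for $\wh\xi$. As $\Var(V_\omega)\le1/4$, Assumption~\ref{as:nondeg} gives
\begin{equation}\label{eq:var}
\min_\omega(P\psi_\omega^2)^{1/2}\ge4(\sqrt\kappa-2\sqrt{\cE}).
\end{equation}
The summands $\psi_\omega(Z_i)$ are bounded and i.i.d., conditionally on the training data in case (i). The Berry--Esseen theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Consider case (ii). By compactness it suffices to treat subsequences along which $(M,\Gamma)\to(M_\infty,\Gamma_\infty)$. By \eqref{eq:lin} and the Lindeberg theorem, $\sqrt N(\wh M-M)\Rightarrow G\sim N(0,\Gamma_\infty)$. Also
\[
\sqrt N(\wh M^*-\wh M)=\bar w^{-1}N^{-1/2}\sum_i(w_i-\bar w)S_i .
\]
By Lemma~\ref{lem:exch} and the Cram\'er--Wold device, this converges to $G$ along every sequence of data sets with $\wh\Gamma\to\Gamma_\infty$. Hence it does so conditionally, in probability.

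By Taylor expansion, the supremum error and its bootstrap version, scaled by $\sqrt N$, both converge in law to $\sup_{\omega\in\Omega}|\langle\nabla g_\omega(M_\infty),G\rangle|$. By \eqref{eq:var}, this is a nonzero seminorm of a standard Gaussian vector. In polar coordinates it is a chi variable times an independent, almost surely positive variable. Its CDF is therefore continuous and strictly increasing on $[0,\infty)$. So $\sqrt N\wh c$ converges in probability to its $(1-\alpha)$ quantile, which proves the claim.

In case (i), choose $t_n\to0$ such that $\sqrt n|B|+\cE\le t_n$ with probability tending to one. The argument above applies conditionally along every sequence of training samples satisfying this inequality. So the conditional coverage tends to $1-\alpha$ uniformly on that event, and we may take expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dctm}]
Choose $F^\circ\in\cN_n$ within $2An^{-\gamma}$ of a true margin. Then $\operatorname{dist}(F^\circ,\cN_k)\le3Ak^{-\gamma}$ for $k\le n$. Since $\gamma>1/2$, we have $F^\circ\in\cF_n$ for large $n$, and $a=2An^{-\gamma}=o(n^{-1/2})$.

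For $1/n\le\eps<1$ take $k=\min\{n,\lceil n^{1/3}+16\eps^{-2}(\log n)^{-4-\ell}\rceil\}$. Every member of $\cF_n$ is at distance at most $\eps/4$ from $\cN_k$. Hence
\[
\log D_\infty(\eps,\cF_n)\le\log D_\infty(\eps/3,\cN_k)\le C\{n^{1/3}(\log n)^\ell+\eps^{-2}(\log n)^{-4}\}.
\]
Use this profile, with $H=\infty$ below $1/n$. Then $J_n=O(1/\log n)$, and Lemma~\ref{lem:r} gives $r_m=O(n^{-1/2}/\log n)$. So $\lambda_m\le\lambda=o(n^{-1/2})$ for large $n$. Lemma~\ref{lem:pilot} gives $\cE=o_p(n^{-1/2})$, and the theorems apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $r=r_n(H,b)$.

\emph{Part (i).} The slopes are bounded in terms of $\kappa$, so we may assume $n\ge12$. Let $\eps_*=\inf\{\eps:H(\eps)\le nb^2\}$. We replace $\cF$ by a finite class.

If $\eps_*\ge b$, then $r=b^2/2$. Use the two margins of $\wt Q$, with $a=b$ and the profile equal to $\log2$ on $(0,1)$.

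If $\eps_*<b$, then $r\ge b\eps_*/2$. Use a maximal $a$-separated subset of $\cF$ in supremum norm, with $a=\min\{\eps_*+1/n,1\}$. It has profile $\min\{H,nb^2\}$, and $r_n(\min\{H,nb^2\},1)=r$.

In both cases the new class satisfies Assumption~\ref{as:class}, with $r_m+a^2+ab\le C(r+1/n)$. Take the hold-out estimator with $K=2$, $d=d_{\rm TV}$, $\lambda=\lambda_m$ and the pilot of Lemma~\ref{lem:pilot}. Since $\eta\le b$ and the scores are bounded, Theorem~\ref{thm:bias}(ii) gives $\E|\wh M-M|\le C(n^{-1/2}+r)$. The Lipschitz property of $g_\omega$ yields the bound. For the last sentence of (i), use $\cF$ itself with $a=\lambda=0$ and Theorem~\ref{thm:bias}(i).

\emph{Part (ii).} We test one law against a mixture, as is usual for functionals \cite{rtlv}, with an independent hidden index at every scale.

\emph{The class.} For $l\ge8$ put $e_l=\sup\{\eps:H(\eps)\ge2^l\}\in[0,1]$ and $N_l=2^{2^{l-1}}$. For $1\le j\le N_l$ let $\chi_{l,j}(x)=\cos(2\pi k_{l,j}x)$, where the $k_{l,j}$ are distinct odd positive integers. Let $\cF_H$ consist of the CDFs
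\[
F_\theta(y\mid x)=y+\theta(x)(y^2-y)\quad(0\le y\le1),\qquad\theta=\sum_{l\ge8}\theta_l\chi_{l,j_l}.
\]
Here the sum is finite, $\theta_l$ is a nonnegative integer multiple of $16^{-l}$, and $\sum_{l'\ge l}\theta_{l'}\le e_l/4$ for every $l\ge8$. The class is countable and contains the uniform CDF.

At level $l$ there are at most $16^lN_l\le\exp(2^{l-1})$ choices of $(\theta_l,j_l)$, since $4l\le2^l/8$. Fix $\eps$ with $H(\eps)<\infty$, and let $l$ be the largest level with $e_l>\eps$. Then $H(\eps)\ge2^l$. Two members with the same choices through level $l$ differ by at most $e_{l+1}\le\eps$. Thus $D_\infty(\eps,\cF_H)\le\exp(2^l)\le e^{H(\eps)}$. If there is no such level, the class has diameter at most $\eps$ and the bound again holds.

\emph{The amplitudes.} Put $s_l=\sqrt{2^l/n}$. Let $l_0$ be the least $l\ge8$ with $16^l\ge n$, so that $s_{l_0}^2\le256n^{-3/4}$. Let $l_1$ be the largest $l$ with $s_l\le b$. Sums below run over $l_0\le l\le l_1$ and may be empty. Define
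\[
t_l=\min\{s_l,e_l\},\qquad A_l=\max_{l\le l'\le l_1}t_{l'},\qquad A_{l_1+1}=0 .
\]
Then $A_l\le\min\{e_l,b\}$ and $0\le A_l-A_{l+1}\le s_l$.

The number $r$ is the area of $\{(\eps,u):0<\eps<u<\min(h_n(\eps),b)\}$. A point of this set with $s_l\le u<s_{l+1}$ has $\eps\le\min\{s_{l+1},e_l\}\le\sqrt2\,t_l$. Using also $\sum_{l'\le l}s_{l'}\le4s_l$, we get
\begin{equation}\label{eq:area}
r-s_{l_0}^2\le\sum_ls_lt_l\le\sum_ls_lA_l\le4\sum_ls_l(A_l-A_{l+1}).
\end{equation}
Let $\theta_l$ be $(A_l-A_{l+1})/4$ rounded down to a multiple of $16^{-l}$, and let $\zeta_l=s_l/16$. Rounding loses at most $1/n$ at each level, and $\sum_ls_l\le4$. So \eqref{eq:area} gives $\sum_l\theta_l\zeta_l\ge cr-Cn^{-3/4}$.

\emph{The alternatives.} Let $L_1(y)=2y-1$ and $L_2(y)=6y^2-6y+1$. On $[0,1]$ they are bounded by $1$, orthogonal to each other and to constants, and have squared norms $1/3$ and $1/5$. For $\mathbf j=(j_l)$ set $\theta=\sum_l\theta_l\chi_{l,j_l}$ and $\zeta=\sum_l\zeta_l\chi_{l,j_l}$. Define on $[0,1]^3$
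\[
p_{\mathbf j}(y,w,x)=1+\theta(x)L_1(y)+\zeta(x)L_2(y)L_1(w).
\]
Since $|\theta|,|\zeta|\le b/4$, this is a density within $b/2$ of $1$. Under it, $X$ and $W\mid X$ are uniform and $F_{Y\mid X}=F_\theta\in\cF_H$. So it belongs to the model, as does the uniform density, whose slope is $0$.

As $y^2-y=(L_2-1)/6$, the conditional Spearman correlation under $p_{\mathbf j}$ is
\[
12\iint(F_\theta-\tfrac12)(w-\tfrac12)\,p_{\mathbf j}\,dy\,dw=2\zeta(x)\int F_\theta L_2\,dy=\theta(x)\zeta(x)/15 .
\]
All alternatives therefore have the same slope
\begin{equation}\label{eq:sep}
\rho_1=\frac1{30}\sum_l\theta_l\zeta_l\ge cr-Cn^{-3/4}.
\end{equation}

\emph{Indistinguishability.} Orthogonality and $\theta_l\le s_l/4$ give
\[
\int p_{\mathbf j}p_{\mathbf j'}=1+\sum_l\I\{j_l=j'_l\}\Big(\frac{\theta_l^2}6+\frac{\zeta_l^2}{30}\Big)\le1+\sum_l\I\{j_l=j'_l\}\frac{s_l^2}{40}.
\]
Draw the $j_l$ independently and uniformly. The chi-square divergence of the mixture of $n$-sample laws from the uniform $n$-sample law then satisfies
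\begin{equation}\label{eq:chi}
1+\chi^2=\E\Big(\int p_{\mathbf j}p_{\mathbf j'}\Big)^n\le\prod_l\Big(1+\frac{e^{2^l/40}}{N_l}\Big)\le\exp\Big(\sum_{l\ge l_0}e^{-2^l/4}\Big).
\end{equation}
As $2^{l_0}\ge\max\{256,n^{1/4}\}$, their total variation distance is at most $1/2$, and it tends to $0$ uniformly in $H$ and $b$. The absolute risks of any estimator under the two hypotheses sum to at least $\rho_1$ times one minus this distance. So the minimax risk is at least $\rho_1/4$.

Next compare the uniform density with $1+\vartheta L_1(y)L_1(w)$, where $\vartheta=n^{-1/2}/2\le b/2$. The latter has uniform margins and slope $\vartheta/3$, and the $n$-sample divergence is at most $e^{1/36}-1$. So the risk is also at least $cn^{-1/2}$. A weighted average of the two lower bounds absorbs the term $Cn^{-3/4}$ and proves (ii).

\emph{Part (iii).} The last two-point bound applies here as well, and it suffices if $\delta_n\le s_{l_0}$. Otherwise choose $l\ge l_0$ with $s_l<\delta_n\le s_{l+1}$. Then $H(s_l)\ge2^l$, so $e_l\ge s_l$. Let $\tau$ be $s_l/4$ rounded down to a multiple of $16^{-l}$, so that $s_l/8\le\tau\le1/4$. Consider
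\[
p_0=1+\tfrac12\tau^2L_1(y)L_1(w),\qquad
p_j=\{1+\tau\chi_{l,j}(x)L_1(y)\}\{1+\tau\chi_{l,j}(x)L_1(w)\},\quad1\le j\le N_l .
\]
All margins lie in $\cF_H$. The copula parameter is $\tau^2/2$ under $p_0$ and $0$ under $p_j$, so the slopes differ by $\tau^2/6\ge c\delta_n^2$.

As a function of $x$, the difference $p_j-p_0$ contains only the frequencies $k_{l,j}$ and $2k_{l,j}$. These pairs are disjoint for different $j$, because the $k_{l,j}$ are odd. Since $p_0$ does not depend on $x$, the differences are orthogonal in $L_2(1/p_0)$. Their squared norms are at most $2(\tau^2/3+\tau^4/72)\le\tau^2$. The divergence of the uniform mixture of $n$-sample laws from the $n$-sample law under $p_0$ is thus at most $e^{n\tau^2}/N_l\le e^{-2^l/4}$. The same testing bound proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If (a) holds, apply Theorem~\ref{thm:clt}(i) with $a=\lambda=0$ and the pilot of Lemma~\ref{lem:pilot}. Take $\wh s=\wh\sigma(\omega)/\sqrt N$, replaced by $n^{-1/2}$ when it is zero or undefined. It is at most $Cn^{-1/2}$, because the scores and $\nabla g_\omega$ are bounded.

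If (a) fails, Lemma~\ref{lem:r}(iii) gives $\sqrt n\,r_n\ge c$ along a subsequence. Take $\cF_n=\cF_{H_n}$ and the laws in the proof of Theorem~\ref{thm:minimax}(ii), with $b=1$. Their conditional densities are at least $1/2$, and the products of their marginal densities are at most $5/4$. Under the product of the margins, the non-additive part of $U_\omega V_\omega$ is $(U_\omega-\frac12)(V_\omega-\frac12)$, whose second moment is $1/144$. So Assumption~\ref{as:nondeg} holds, because $(2/5)/144=1/360\ge\kappa$.

Suppose that (b) holds. Under the uniform law, $\Pr(\wh\rho\le0)\to1/2$. By \eqref{eq:sep}, $\sqrt n\rho_1\ge c$ for large $n$ in the subsequence. Applying (b) to a maximizing sequence of indices $\mathbf j$ gives, along that subsequence,
\[
\limsup\ \max_{\mathbf j}\Pr\nolimits_{\mathbf j}(\wh\rho\le0)\le\Phi(-c/C)<1/2 .
\]
This contradicts \eqref{eq:chi}, by which the mixture and the uniform $n$-sample law merge in total variation.
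\end{proof}

\begin{thebibliography}{99}
\bibitem{acsz} Aden-Ali, I., Cherapanamjeri, Y., Shetty, A. and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.
\bibitem{bkw} Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem{dctm} Baumann, P., Hothorn, T. and R\"ugamer, D. (2021). Deep conditional transformation models. \emph{ECML PKDD}, 3--18.
\bibitem{bs} Bertsekas, D. P. and Shreve, S. E. (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.
\bibitem{bm} Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 113--150.
\bibitem{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
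\bibitem{crrr} Chernozhukov, V., Fern\'andez-Val, I., Meier, J., van Vuuren, A. and Vella, F. (2024). Conditional rank-rank regression. arXiv:2407.06387.
\bibitem{chetty} Chetty, R., Hendren, N., Kline, P. and Saez, E. (2014). Where is the land of opportunity? \emph{Quart. J. Econom.} 129, 1553--1623.
\bibitem{cw} Chetverikov, D. and Wilhelm, D. (2023). Inference for rank-rank regressions. arXiv:2310.15512.
\bibitem{eg} Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.
\bibitem{gov} Gijbels, I., Omelka, M. and Veraverbeke, N. (2015). Partial and average copulas and association measures. \emph{Electron. J. Stat.} 9, 2420--2474.
\bibitem{gu} Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\bibitem{gycf} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
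\bibitem{hw} Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\bibitem{hs} Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\bibitem{lrs} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 1260--1285.
\bibitem{rtlv} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\bibitem{sh} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.
\bibitem{stone} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.
\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
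\bibitem{wfw} Wang, X., Feng, L. and Wang, Z. (2026). Conditional rank-rank regression via deep conditional transformation models. arXiv:2603.07230.
\bibitem{ws} Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52, 1978--2003.
\end{thebibliography}

\end{document}
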